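\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\newcommand{\tmix}{\tau_{\mathrm{mix}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\title{A Short Proof of Broadcast in Almost Mixing Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A source in a connected $n$-node CONGEST network must deliver a set of $O(\log n)$-bit messages to all nodes. Paramonov and Wattenhofer proved that $O(\log^3 n\cdot\tmix\cdot\OPT)$ rounds suffice with high probability. Here $\OPT$ is the optimal number of rounds and $\tmix$ is the mixing time of the network, measured to inverse-polynomial accuracy.

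We give an elementary proof of about one page, with $\log n$ in place of $\log^3 n$. The algorithm is that, in every round, each node sends each neighbor a random message among those it knows. The analysis follows one message and shows that the ratio of uninformed to informed volume shrinks in expectation in every round. Its tools are Cauchy--Schwarz, Markov's inequality and the union bound. A standard eigenvalue estimate, which we also prove, then improves the bound to $O(\tmix\cdot\OPT)$.
\end{abstract}

\section{Introduction}

In the CONGEST model \cite{Peleg}, flooding delivers a single message as fast as possible. Several messages compete for the same edges, and the best way to schedule them depends on a topology that the nodes do not know.

Paramonov and Wattenhofer \cite{PW} showed that the nodes can still come close to the best schedule, losing only the mixing time and a polylogarithmic factor. Their algorithm simulates a random graph on top of the network and packs spanning trees into it. We show that uncoordinated random forwarding in the network itself meets the same guarantee, and that it has a short, direct analysis.

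\subsection{Model and Problem}

The network is a connected simple graph $G=(V,E)$ with $n\ge 3$ nodes and minimum degree $\delta$. Rounds are synchronous, and in one round an edge carries one message of $O(\log n)$ bits in each direction. Initially a node knows nothing about $G$ beyond its incident edges.

\begin{definition}[Multi-message broadcast]
A source $s\in V$ starts with a set $M$ of $k\ge1$ messages of $O(\log n)$ bits each. The broadcast is \emph{complete} once all nodes know all of $M$.
\end{definition}

Since $M$ is a set of $O(\log n)$-bit strings, $k\le n^{O(1)}$. Let $\OPT\ge1$ be the optimal number of rounds for the instance, even with $G$ known in advance. As in \cite{PW}, we compare with the lower bound $\OPT\ge k/\delta$. It holds because a node of degree $\delta$ must receive all $k$ messages or, if it is the source, send all of them.\footnote{Letting an edge carry a constant number of messages per round changes this bound only by a constant factor.} Thus
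\begin{equation}\label{eq:K}
K:=1+\frac{k}{\delta}\le 2\cdot\OPT .
\end{equation}

\subsection{Preliminaries and Notation}

We write $d(v)$ for the degree of $v$. For $S\subseteq V$, let $\bar S=V\setminus S$, let $\vol(S)=\sum_{v\in S}d(v)$ be the \emph{volume} of $S$, and let $\partial S$ be the set of edges between $S$ and $\bar S$. Put $N=\vol(V)\le n^2$. We use the symmetric form of \emph{conductance},
\[
\phi=\min_{\emptyset\ne S\subsetneq V}\frac{N\,|\partial S|}{\vol(S)\vol(\bar S)},
\]
which lies between the usual conductance and twice that value. An event holds \emph{with high probability} (w.h.p.) if it fails with probability $O(n^{-C})$ for a constant $C>0$.

The lazy random walk stays at its node with probability $1/2$ and otherwise moves to a uniformly random neighbor. We denote its transition matrix by $P$ and its stationary distribution by $\pi(v)=d(v)/N$. The only property of the \emph{mixing time} $\tmix$ that we use is
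\begin{equation}\label{eq:mix}
\sum_{v\in V}\bigl|P^{\tmix}(u,v)-\pi(v)\bigr|\le n^{-100}\qquad\text{for every }u\in V.
\end{equation}
In \cite{PW}, $\tmix$ is defined through a walk on directed edges. Appendix~\ref{app:mix} checks that this definition implies \eqref{eq:mix}, so our results hold for exactly that parameter.

\subsection{Our Contribution}

We analyze \emph{random forwarding}, in which every node keeps sending random known messages to its neighbors (Section~\ref{sec:alg}). We obtain the main theorem of \cite{PW} with a factor $\log^2 n$ to spare.

\begin{theorem}\label{thm:main}
On every connected graph $G$, random forwarding completes the multi-message broadcast in $O(\log n\cdot\tmix\cdot\OPT)$ rounds w.h.p.
\end{theorem}

The nodes need no knowledge of $n$, $\delta$ or $\tmix$, and their degrees may be arbitrarily uneven. Theorem~\ref{thm:main} follows from an explicit tail bound.

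\begin{theorem}\label{thm:tail}
On every connected graph $G$, the probability that random forwarding has not completed the broadcast after $t$ rounds is at most $k\,n^4\,e^{-\phi t/(3K)}$.
\end{theorem}

Section~\ref{sec:proof} contains the entire proof of both theorems. Section~\ref{sec:more} is a supplement that removes the last logarithm and recovers the results of \cite{PW} on random graphs.

\section{Related Work}

\paragraph*{Previous Work.}
Ghaffari \cite{Ghaffari} asked for a broadcast algorithm that is nearly optimal on each individual graph. Chandra et al.\ \cite{Chandra} gave one for $k=\Omega(n)$.

Paramonov and Wattenhofer \cite{PW} handle every $k$ at the cost of a factor $\tmix\log^3 n$. They estimate the mixing time by a distributed spectral algorithm \cite{KM} and embed a random graph using parallel random walks \cite{GKS}. They then make that graph regular, and control its spectral gap by a theorem on random graphs \cite{HKP} and a perturbation argument. Finally, they obtain spanning trees from a cover-time theorem for coalescing-branching walks \cite{CRR}. Our proof needs none of these steps.

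Emdin, Guerraoui and Paramonov characterized $\OPT$ up to a logarithmic factor \cite{EGP1}, and then achieved $O(\log^3 n\cdot\OPT)$ rounds on every graph \cite{EGP2}. This implies the theorem of \cite{PW}, and it is much stronger than our bounds on graphs of small conductance. Their proof builds a hierarchy of node sets, relies on a path-packing lemma, and computes paths by distributed convex optimization. We do not reprove their result.

\paragraph*{Rumor Spreading.}
The closest earlier analysis is that of push--pull gossip, where each node calls one random neighbor per round. Improving on Chierichetti, Lattanzi and Panconesi \cite{CLP}, Giakkoupis \cite{Giakkoupis} proved that one rumor spreads in $O(\log n/\phi)$ rounds; see also \cite{CGLP}. From these works we take the idea of measuring the informed set by its volume and comparing its growth with the size of its cut. Their analysis proceeds in phases, and the tight bound also uses a time-reversal symmetry between push and pull.

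The round complexity of Theorem~\ref{thm:tail} can also be derived from the push--pull theorem, for a different algorithm: spread $\delta$ rumors at a time, and keep their calls apart with the random permutations of \cite{PW}. That route leaves the difficulty inside the quoted theorem. Our contribution is a self-contained argument, in which one inequality about a single round (Lemma~\ref{lem:round}) replaces both that theorem and the reduction.

\paragraph*{Gossip with Many Messages.}
Sending a random known message is an old rule. Deb, M\'edard and Choute \cite{DMC} call it random message selection and compare it with network coding. Sanghavi, Hajek and Massouli\'e \cite{SHM} study related selection rules. Both papers concern complete graphs in which a node contacts one partner per round.

\paragraph*{Tree Packing.}
Shallow spanning trees can be obtained by coloring the edges at random, in highly connected graphs \cite{Chandra} and in expanders of large minimum degree \cite{FP}. Random forwarding resembles such a coloring drawn afresh in every round. Conversely, a fast broadcast yields a tree packing through the edges on which messages first arrive \cite{Ghaffari,EGP2}. We use this observation in Corollary~\ref{cor:random}.

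\section{Algorithm Overview}\label{sec:alg}

The algorithm consists of one rule.

\begin{quote}
\textbf{Random forwarding.} In every round, each node that knows at least one message sends to each neighbor a message drawn uniformly from those it knows. Every draw uses fresh, independent randomness.
\end{quote}

An edge carries at most one message per direction and round, so the bandwidth constraint holds by construction.

\paragraph*{Termination.}
If the nodes should also halt, reserve every second round for the usual echo procedure. The source floods the number $k$, which builds a BFS tree. A node reports to its parent once it knows $k$ messages and all its children have reported. When all children of $s$ have reported, $s$ sends a stop signal down the tree. If the broadcast is complete after $T$ forwarding rounds, then the tree has depth at most $T$. Hence all nodes halt within $O(T)$ rounds, and none halts before the broadcast is complete.

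\section{Proof}\label{sec:proof}

\subsection{Proof Outline}

Fix a message $m\in M$, and call a node \emph{informed} if it knows $m$. Whatever else an informed node knows, it sends $m$ along a given edge with probability at least $1/k$. We can therefore ignore the other messages until a final union bound.

Let $S$ be the informed set. We first show that $1/\vol(S)$ drops in expectation by an amount proportional to $|\partial S|$. It follows that the ratio $\vol(\bar S)/\vol(S)$ decays geometrically in expectation, from the first informed node to the last. We finish by comparing $\phi$ with $\tmix$.

\subsection{Progress in a Single Round}

The expected gain in volume may come from a node of huge degree that is rarely reached. To keep the variance small, we count each newly informed node with its degree capped at the current volume.

\begin{lemma}\label{lem:round}
Condition on the execution up to the start of a round. Let $S\ne V$ be the informed set at that time, and let $S'$ be the informed set after the round. With $a=\vol(S)$ and $b=|\partial S|$,
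\[
\E\left[\frac1{\vol(S')}\right]\le\frac1a-\frac{b}{3Ka^2}.
\]
\end{lemma}

\begin{proof}
For $v\notin S$, let $b_v$ be the number of neighbors of $v$ in $S$, let $q_v=\Pr[v\in S']$, and let $h_v=\min\{d(v),a\}$. Both $d(v)$ and $a$ are at least $\delta$ and at least $b_v$, so the same holds for $h_v$. Hence $k+b_v\le Kh_v$. Also $1-q_v\le(1-1/k)^{b_v}\le e^{-b_v/k}\le 1/(1+b_v/k)$, and therefore
\[
q_v\ge\frac{b_v}{k+b_v}\ge\frac{b_v}{Kh_v}.
\]

Let $Z=\sum_{v\in S'\setminus S}h_v$ and $\mu=\E Z$. The events $v\in S'$ are independent, because they depend on the draws for disjoint sets of edges. Thus
\[
\mu=\sum_{v\notin S}h_vq_v\ge\frac bK>0
\qquad\text{and}\qquad
\Var Z\le\sum_{v\notin S}h_v^2q_v\le a\mu .
\]
In particular, $\E[Z(a+Z)]=a\mu+\Var Z+\mu^2\le\mu(2a+\mu)$. Using Cauchy--Schwarz, then this bound, then $\mu\ge b/K$, and finally $b\le a\le Ka$, we get
\[
\E\left[\frac{Z}{a+Z}\right]
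\ge\frac{\mu^2}{\E[Z(a+Z)]}
\ge\frac{\mu}{2a+\mu}
\ge\frac{b}{2Ka+b}
\ge\frac{b}{3Ka}.
\]
The lemma follows by taking expectations in
\[
\frac1{\vol(S')}\le\frac1{a+Z}=\frac1a-\frac1a\cdot\frac Z{a+Z}.\qedhere
\]
\end{proof}

\subsection{Completing the Broadcast}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
Let $S_t$ be the informed set after $t$ rounds, and put
\[
R_t=\frac{\vol(\bar S_t)}{\vol(S_t)}=\frac{N}{\vol(S_t)}-1 .
\]
If $S_t\ne V$, then Lemma~\ref{lem:round} and the definition of $\phi$ give
\[
\E[R_{t+1}\mid\text{first $t$ rounds}]
\le R_t-\frac{N\,|\partial S_t|}{3K\vol(S_t)^2}
\le R_t-\frac{\phi}{3K}R_t
\le e^{-\phi/(3K)}R_t .
\]
If $S_t=V$, then $R_{t+1}=R_t=0$. Since $R_0\le n^2$, induction gives $\E R_t\le n^2e^{-\phi t/(3K)}$. Whenever $S_t\neq V$ we have $R_t\ge n^{-2}$, so Markov's inequality yields $\Pr[S_t\ne V]\le n^4e^{-\phi t/(3K)}$. A union bound over the $k$ messages finishes the proof.
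\end{proof}

\subsection{From Conductance to Mixing Time}

The last step is the standard bottleneck argument \cite[Chapter~7]{LP}.

\begin{lemma}\label{lem:cut}
$\phi\ge1/\tmix$.
\end{lemma}

\begin{proof}
Fix $\emptyset\ne S\subsetneq V$, and run a lazy walk $X_0,X_1,\dots$ with $X_0\sim\pi$. Each step traverses a given edge in a given direction with probability $1/(2N)$, so it goes from $S$ to $\bar S$ with probability $|\partial S|/(2N)$. By the union bound, \eqref{eq:mix}, and $\pi(\bar S)\ge n^{-2}$,
\[
\tmix\cdot\frac{|\partial S|}{2N}
\ge\Pr[X_0\in S,\ X_{\tmix}\in\bar S]
\ge\pi(S)\bigl(\pi(\bar S)-n^{-100}\bigr)
\ge\frac{\vol(S)\vol(\bar S)}{2N^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix any constant $C>0$. By Theorem~\ref{thm:tail}, with probability at least $1-n^{-C}$ the broadcast is complete after
\begin{equation}\label{eq:time}
\left\lceil\frac{3K}{\phi}\ln\bigl(kn^{4+C}\bigr)\right\rceil=O\left(\frac{K\log n}{\phi}\right)
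\end{equation}
rounds. By Lemma~\ref{lem:cut} and \eqref{eq:K}, this is $O(\log n\cdot\tmix\cdot\OPT)$.
\end{proof}

\section{Further Consequences}\label{sec:more}

The main theorem is now proved. We record two more consequences of \eqref{eq:time}.

\subsection{Removing the Last Logarithm}

Lemma~\ref{lem:cut} uses very little of the accuracy in \eqref{eq:mix}. The textbook comparison with the second eigenvalue \cite[Chapters~12 and~13]{LP} gains a factor $\log n$ from it.

\begin{corollary}\label{cor:sharp}
On every connected graph, random forwarding completes the broadcast w.h.p.\ in $O(\tmix\cdot(1+k/\delta))=O(\tmix\cdot\OPT)$ rounds.
\end{corollary}

\begin{proof}
By \eqref{eq:time}, it suffices to show that $\phi\,\tmix\ge50\ln n$. The matrix $P$ is self-adjoint for the inner product weighted by $\pi$. Let $\lambda<1$ be its second largest eigenvalue. The trace of $P$ is $n/2\le1+(n-1)\lambda$, so $\lambda\ge1/4$ because $n\ge3$. If $S$ attains the minimum in the definition of $\phi$, then the Rayleigh quotient of $\mathbf 1_S-\pi(S)$ gives
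\[
1-\lambda\le\frac{|\partial S|/(2N)}{\pi(S)\pi(\bar S)}=\frac\phi2 .
\]
Take an eigenvector $f$ for $\lambda$, scaled so that $f(u)=\max_v|f(v)|=1$ for some node $u$. It satisfies $\sum_v\pi(v)f(v)=0$, so \eqref{eq:mix} implies
\[
\lambda^{\tmix}=\sum_v\bigl(P^{\tmix}(u,v)-\pi(v)\bigr)f(v)\le n^{-100}.
\]
Hence $100\ln n\le\tmix\ln(1/\lambda)\le\tmix(1-\lambda)/\lambda\le2\phi\,\tmix$.
\end{proof}

\subsection{Random Graphs and Tree Packing}

The two theorems on random graphs that precede the main result in the argument of \cite{PW} follow as well.

\begin{corollary}\label{cor:random}
Let $G$ be an Erd\H{o}s--R\'enyi graph $G(n,p)$ with $p\ge48\ln n/n$. W.h.p., random forwarding completes the broadcast in $O((1+k/\delta)\log n)$ rounds. When run with $k=\delta$ messages, it produces w.h.p.\ $\delta$ spanning trees of diameter $O(\log n)$, with each edge in $O(\log n)$ of them.
\end{corollary}

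\begin{proof}
A binomial variable with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$, and above $2\mu$ with probability at most $e^{-\mu/3}$ (Chernoff bounds). So a set $S$ of size $j\le n/2$ violates $|\partial S|\ge p|S||\bar S|/2$ with probability at most $e^{-pjn/16}\le n^{-3j}$, and there are at most $n^j$ such sets. Thus w.h.p.\ every cut satisfies this inequality, and all degrees lie between $pn/4$ and $2pn$. In that case $G$ is connected and $\phi\ge1/32$, so \eqref{eq:time} gives the first claim.

For $k=\delta$, the broadcast therefore takes $T=O(\log n)$ rounds w.h.p. For each message, let every node other than $s$ choose as its parent a neighbor from which it first received that message. This defines a spanning tree of depth at most $T$. An edge carries at most $2T$ messages in these rounds, so it lies in at most $2T$ trees.
\end{proof}

\section{Conclusion}

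Random forwarding broadcasts within a factor $O(\tmix)$ of the optimum w.h.p., and the core of its analysis is one second-moment estimate. The argument sees the graph only through $\phi$ and $\delta$, so it gives weak bounds on networks with very sparse cuts. It would be interesting to know whether the universally optimal bound of \cite{EGP2} also has an elementary proof.

\appendix

\section{Technical Definitions}\label{app:mix}

The walk in \cite{PW} runs on the $N$ directed edges of $G$. From $(u,v)$ it stays put with probability $1/2$, and otherwise moves to $(v,w)$ for a uniformly random neighbor $w$ of $v$. Let $Q$ be its transition matrix. Then $\tmix$ is the least $t$ such that, for every starting edge $e$,
\[
\Bigl(\frac1N\sum_{e'}\bigl(NQ^t(e,e')-1\bigr)^2\Bigr)^{1/2}\le n^{-100}.
\]
By Cauchy--Schwarz, this gives $\sum_{e'}|Q^{\tmix}(e,e')-1/N|\le n^{-100}$. The head of the current edge performs the lazy walk $P$, and each node $v$ is the head of exactly $d(v)\ge1$ directed edges. Choose $e$ with head $u$ and group the edges $e'$ by their heads. The triangle inequality then gives \eqref{eq:mix}.

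\end{document}
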